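# The Cost of the Innovation Guarantee in Multirate Packet Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-order delivery over independent broadcast erasure channels with feedback. Packets arrive at rate $\lambda$, there are $m$ strong users with capacities above $\lambda$, and a fixed number of weak users have capacities below it. Online network codes for this setting usually make each transmission innovative for every user that lacks a packet. We determine, up to a logarithmic factor, the best rate that any linear code with this guarantee can give a weak user. When the strong capacities are at least $c>\lambda$ and sufficiently many lie near $c$, this rate vanishes polynomially in $m$. It equals $m^{-\alpha+o(1)}$, with $\alpha$ given by an explicit differential equation, whenever $\alpha\le\ln\lambda/\ln c$. For the same networks, without this last condition, we find the exact exponent of the probability that a weak user is the leader. Finally, for one weak user, identical strong users and $\alpha\le\ln\lambda/\ln c$, tolerating a small fraction $\eta\ge1/m$ of non-innovative slots per user makes the optimal rate $\eta^{\alpha/(1+\alpha)+o(1)}$.

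## I. Introduction

In wireless streaming, one sender broadcasts an ordered sequence of packets to users whose links differ in quality. A packet becomes useful only after all earlier packets have been decoded. Multirate delivery aims to let strong users follow the stream while weak users advance more slowly.

Feedback-based network coding is a natural tool for this task. Its usual design principle is the *innovation guarantee*: a transmission must carry new information for every user who knows less than the sender [2], [3]. The guarantee gives full throughput to every user whose capacity exceeds the arrival rate. Its tension with delay is studied in [4] and, for two users, in [5]. The capacity results of [6], [7] concern separate messages and do not impose it.

Fu, Sadeghi and Médard [8] showed that the code of [3] can also serve users who cannot keep up with the sender. Zarrabian, Tabataba, Molavipour and Sadeghi [1] analyzed that code under Bernoulli arrivals, replacing all the strong users by one virtual user. They left two issues open. First, an accurate analysis requires the leadership probabilities, which they could only approximate. Second, they suspected that the weak users' rates vanish as the network grows, and they asked for a code that supports many users.

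We show that, in networks with many strong users, no linear code can solve the second problem while keeping the innovation guarantee. To our knowledge, no earlier bound captures this effect. The loss is caused by the guarantee itself. Without it, if all strong capacities are at least $c>\lambda$, the sender can reserve any fraction below $1-\lambda/c$ of the slots for the weak users, however many strong users there are.

### A. Approach and contributions

The obstruction is a strong user that lacks a packet but happens to know everything a given weak user knows. We identify such users, which we call *shadows*, from the arrivals and erasures alone.

- We show that the best rate of a weak user under the guarantee is, up to a logarithmic factor, the probability that it has no shadow. The converse covers every linear code. The model and the matching code are in Section II, and the analysis is in Section III.

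- For $m$ strong users whose capacities accumulate at a lower limit $c>\lambda$ (Assumption 1), we show that this probability decays polynomially. We obtain its exact exponent $\alpha$ when $\alpha\le\ln\lambda/\ln c$, which includes every case with $\alpha\le1$. The exponent of the weak users' leadership probability is obtained without this condition. These results are in Section IV.

- For one weak user and many identical strong users, under the same condition on $\alpha$, we find the exact exponent of the trade-off between the weak user's rate and violations of the guarantee. This is in Section V. Section VI compares the results with [1], and Section VII concludes.

The strong users' virtual queues form a fork-join system. Its continuous-time version with two queues was solved in [9], and large delays in Brownian versions with many queues are studied in [10]. We need the opposite event, in which all queues are empty, and a refinement of it. Our step of conditioning on the common input, so that many independent users act as a curved barrier, is in the spirit of work on Brownian pursuit [11].

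## II. System Model

We use the network of [1] and write $\bar x=1-x$. In slot $t=1,2,\ldots$, a packet arrives if $\xi(t)=1$, which has probability $\lambda\in(0,1)$. The sender then transmits. User $U_i$, $1\le i\le\nu$, receives the transmission if $r_i(t)=1$, which has probability $c_i\in(0,1)$. All these indicators are independent, and receptions are reported to the sender after each slot.

The set $\mathcal H$ contains the $m$ *strong* users, with $c_i>\lambda$. The set $\mathcal L$ contains the *weak* users, with $c_i<\lambda$. Both are non-empty, and we assume that no capacity equals $\lambda$.

Treat the packets $\mathbf p_1,\mathbf p_2,\ldots$ as basis vectors over a field $\mathbb F_q$, and let $M_d$ be the span of the first $d$ of them. Let $A(t)$ count the arrivals up to slot $t$. A *scheme* is any causal, possibly randomized, rule for choosing transmissions $s(t)\in M_{A(t)}$. It may combine arbitrary packets. The span of the transmissions received by $U_i$ up to slot $t$ is $V_i(t)$.

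**Definition 1.** The number of packets *delivered* to $U_i$ is $d_i(t)=\max\{d:M_d\subseteq V_i(t)\}$. Its *next required packet* $N_i$ is the first undelivered one. Its *virtual queue* is $Q_i(t)=A(t)-\dim V_i(t)$.

**Definition 2.** User $U_i$ is *busy* in slot $t$ if $V_i(t-1)\ne M_{A(t)}$. The slot is *wasted* for $U_i$ if it is busy and $s(t)\in V_i(t-1)$. A scheme has the *innovation guarantee* if no slot is wasted for any user.

Under the guarantee,
$$Q_i(t)=\big(Q_i(t-1)+\xi(t)-r_i(t)\big)^+ . \tag{1}$$
For a strong user this chain is positive recurrent, so $d_i(t)/t\to\lambda$.

**Definition 3.** The *optimal rate* $R_j^*$ of a weak user $U_j$ is the supremum of all $R$ such that some scheme with the innovation guarantee, over some finite field, has $\liminf d_j(t)/t\ge R$ almost surely.

### A. Coding scheme

Our scheme uses $q\ge\nu$, as does that of [3]. Time is divided into frames of $T$ slots, assigned cyclically to the weak users. The last slot of a frame is *final*, and the others are *ordinary*.

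**Definition 4.** Consider a frame of $U_j$ with final slot $t$. Another user $U_i$ is *separated* if the frame has an ordinary slot $u$ such that $r_j(u)=1$, $r_i(u)=0$, and $Q_i(v)>0$ for all $u\le v<t$.

**Algorithm 1** (slot $t$ in a frame of $U_j$, with the users' spaces taken at time $t-1$).

1. Suppose that the slot is final, $U_j$ is busy, and every other busy user is separated. Send a vector of $V_j+\langle N_j\rangle$ that lies outside $V_i$ for every busy $U_i$, including $U_j$.
2. Otherwise, for each busy $U_i$ put $W_i=V_i+V_j$ if this differs from $M_{A(t)}$, and $W_i=V_i$ if not. Send a vector of $M_{A(t)}$ outside all the $W_i$.

**Lemma 1.** *If $U_i$ is separated, then $V_j(t-1)\not\subseteq V_i(t-1)$. Algorithm 1 is well defined and has the innovation guarantee. Receiving a transmission of step 1 delivers $N_j$ to $U_j$.*

*Proof.* Let $u$ be as in Definition 4. User $U_i$ is busy in slot $u$, so $s(u)\in V_j(u)\setminus V_i(u)$. Suppose that $V_j(v)\subseteq V_i(v)$ for a first $v\in(u,t)$. The dimension of $V_i$ grows by at most one per slot, so $U_i$ received $s(v)$ and
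$$V_i(v)=V_i(v-1)+V_j(v-1).$$
Step 2 allows $s(v)$ to lie in this sum only if the sum is $M_{A(v)}$. Then $Q_i(v)=0$, a contradiction.

Each step therefore has to avoid at most $\nu\le q$ proper subspaces of the space from which it chooses. In dimension $d$, these cover at most $q(q^{d-1}-1)+1<q^d$ vectors, so a choice exists. It is innovative for every busy user. In step 1 it is a nonzero multiple of $N_j$ modulo $V_j$. ∎

## III. Delivery Rate Analysis

### A. Shadows

**Definition 5.** Let $U_i$ be strong and $U_j$ weak, and let $\tau_i(t)$ be the last time before $t$ at which $Q_i=0$. User $U_i$ is a *shadow* of $U_j$ in slot $t$ if it is busy in that slot and $r_i(u)\ge r_j(u)$ for all $\tau_i(t)<u<t$.

**Example 1.** Ten packets have arrived. User $U_i$ has all of them, while $N_j=\mathbf p_4$. Packet $\mathbf p_{11}$ arrives, and both users miss the transmission. Then $\mathbf p_{12}$ arrives, and both receive $\mathbf p_{11}+\mathbf p_{12}$. Now $U_i$ is a shadow. It already knows every vector from which $U_j$ could decode $\mathbf p_4$, so the guarantee forbids sending any of them.

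By (1), shadows do not depend on which scheme with the guarantee is used. Extend the arrivals and receptions to all integer times and take the stationary solution of (1) for each strong user. Define
$$\pi_j=\Pr(U_j\text{ has no shadow in slot }0),\qquad \bar\beta=\Pr(\text{no strong user is busy in slot }0).$$
The second quantity is the probability that the leader is a weak user, which is estimated in [1, Sec. III-A]. We have $\pi_j\ge\bar\beta>0$, since a long enough run without arrivals or erasures empties all the strong queues.

A queue started empty agrees with its stationary version once the latter empties. Long-run frequencies can therefore be computed in the stationary system by the ergodic theorem.

### B. Delivery rate

**Theorem 1.** *(a) Under every scheme with the innovation guarantee, every weak user satisfies, almost surely,*
$$\limsup_{t\to\infty}\frac{d_j(t)}t\le\frac{\lambda c_j}{\lambda-c_j}\,\pi_j .$$
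*(b) There is a constant $K$, depending only on $\lambda$ and the smallest capacity, such that Algorithm 1 with $T=\lceil K\ln(2\nu/\min_j\pi_j)\rceil$ gives all weak users simultaneously, almost surely,*
$$\liminf_{t\to\infty}\frac{d_j(t)}t\ge\frac{c_j}{2|\mathcal L|T}\,\pi_j .$$

The converse uses the following dimension count in place of the buffer-density approximation of [8], [1]. The count holds for every scheme.

**Lemma 2.** *Let $\tau(t)$ be nondecreasing with $\tau(t)/t\to1$. Call slot $t$ blocked for the weak user $U_j$ if $s(t)\notin V_j(t-1)+M_{A(\tau(t))}$. Almost surely, if the unblocked slots received by $U_j$ have upper density at most $\phi$, then $\limsup d_j(t)/t\le\lambda\phi/(\lambda-c_j)$.*

*Proof.* Put $d=d_j(t)$. Let $u\le t$ be the last slot with $A(\tau(u))<d$, or $u=0$ if there is none. By the strong law of large numbers, $\lambda u\le d+o(t)$.

Each blocked slot in $(u,t]$ received by $U_j$ increases $\dim(V_j+M_d)$. Since $M_d\subseteq V_j(t)$,
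$$d+\#\{\text{blocked receptions in }(u,t]\}\le\dim V_j(t)\le\#\{\text{receptions in }[1,t]\}.$$
Hence $d\le c_ju+\phi t+o(t)\le(c_j/\lambda)d+\phi t+o(t)$. ∎

*Proof of Theorem 1.* (a) Let $\tau(t)$ be the minimum of $\tau_i(t)$ over the strong users. Positive recurrence gives $\tau(t)/t\to1$.

If $U_i$ is a shadow in slot $t$, it knows $M_{A(\tau_i(t))}$, and so it knows every transmission up to time $\tau_i(t)$. It has also received every later transmission that $U_j$ received. Thus
$$V_i(t-1)\supseteq V_j(t-1)+M_{A(\tau(t))}.$$
As $s(t)\notin V_i(t-1)$, the slot is blocked. The existence of a shadow is independent of $r_j(t)$, so Lemma 2 applies with $\phi=c_j\pi_j$.

(b) Consider a frame of $U_j$ with final slot $t$. For each $i\ne j$ we define an exceptional event $E_i$.

- If $c_i\le(1+\lambda)/2$, it is the event that $r_i\ge r_j$ in all ordinary slots of the frame. Its probability is at most $(1-c_j\bar\lambda/2)^{T-1}$.
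- Otherwise, it is the event that $Q_i>0$ throughout $[t-T,t-1]$. This requires arrivals to outnumber the receptions of $U_i$ in $[t-L,t-1]$ for some $L\ge T$. By Hoeffding's inequality, its probability is at most $\sum_{L\ge T}e^{-L\bar\lambda^2/8}$.

For a suitable $K$, we get $\sum_i\Pr(E_i)\le\pi_j/2$.

Suppose that no $E_i$ occurs and that there is no shadow in slot $t$. A busy strong user whose queue was empty at some time in $[t-T,t-1]$ is separated, because it is not a shadow. Any user $U_i\neq U_j$ whose queue stayed positive is separated, because $E_i$ fails. The weak users' queues are eventually always positive, so these cases cover every busy user other than $U_j$ in all but finitely many frames.

Step 1 is thus used in at least a fraction $\pi_j/2$ of the frames of $U_j$. Each use delivers a packet with probability $c_j$, independently of the past. ∎

## IV. Leadership and Shadow Probability Analysis

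We now let the number of strong users grow.

**Assumption 1.** The rate $\lambda$ and the weak users are fixed, and $m\to\infty$. For some $c\in(\lambda,1)$, all strong capacities are at least $c$, and for each fixed $\delta>0$, at least $m^{1-o(1)}$ of them are at most $c+\delta$.

Equal capacities satisfy this assumption. So do capacities evenly spaced in an interval with left endpoint $c$.

### A. The decay exponent

For $0<y<c$ define
$$f_y(a,b)=a\ln\frac yc+\bar a\ln\frac{\bar y}{\bar c}-b\ln y .$$
This function is affine in $(a,b)$, decreasing in $a$ and increasing in $b$.

Let $0\le b<a<c$. Then $f_y(a,b)$ is strictly concave in $y$, tends to $-\infty$ as $y\downarrow0$, and is positive at $y=a$. Its maximum is at $y^*=(a-b)/\bar b\le a$. It therefore has a unique zero $y(a,b)$ in $(0,y^*)$. At this zero $\partial_yf>0$, so the zero depends smoothly on $(a,b)$.

For $0\le w<\lambda$, consider the system
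$$\frac{da}{d\mu}=-a\bar a\ln\frac{c\bar y}{\bar cy},\qquad \frac{db}{d\mu}=b\bar b\ln\frac1y,\qquad y=y(a,b), \tag{2}$$
started from $(a,b)=(\lambda,w)$ at $\mu=0$.

**Definition 6.** The exponent $\alpha(w)$ is the value of $\mu$ at which $a$ and $b$ meet. We also put $\kappa=\ln\lambda/\ln c$, so that $\kappa>1$.

For $w=0$ we have $b\equiv0$, and separating variables gives
$$\alpha(0)=\int_0^\lambda\frac{da}{a\bar a\,\vartheta(a)},\qquad\text{where }\vartheta(a)>0\text{ solves }e^{a\vartheta}(\bar c+ce^{-\vartheta})=1. \tag{3}$$

**Theorem 2.** *Under Assumption 1, $\bar\beta=m^{-\alpha(0)+o(1)}$, and a weak user $U_j$ of capacity $w$ satisfies*
$$m^{-\alpha(w)-o(1)}\le\pi_j\le m^{-\min\{\alpha(w),\kappa\}+o(1)}. \tag{4}$$

Together with Theorem 1, in which now $T=O(\ln m)$, this gives our main result.

**Corollary 1.** *Under Assumption 1, the bounds (4) hold for $R_j^*$, and Algorithm 1 meets the lower bounds of all weak users simultaneously. In particular, every scheme with the innovation guarantee gives each weak user a polynomially vanishing rate, and*
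$$R_j^*=m^{-\alpha(c_j)+o(1)}\qquad\text{whenever }\alpha(c_j)\le\kappa .$$

The rest of this section proves Theorem 2. A fictitious weak user with $w=0$ has every busy strong user as a shadow, so the case $w=0$ covers $\bar\beta$. We write $\alpha=\alpha(w)$, and $y_\mu$ for the value of $y$ along (2).

**Lemma 3.** *The exponent $\alpha$ is positive and finite. As $\mu\uparrow\alpha$, $y_\mu$ decreases strictly to $0$, and $a$ and $b$ tend monotonically to a common limit $u$. Moreover,*
$$\Psi_\mu(\xi,\zeta)=\int_0^\mu f_{y_{\mu'}}(\xi,\zeta)\,d\mu'$$
*is the log-likelihood ratio of two independent bits $(\xi,\zeta)$ with means $(a(\mu),b(\mu))$, relative to means $(\lambda,w)$. If $w=0$, only $\zeta=0$ is considered.*

*Proof.* By (2), $a'<0\le b'$. Differentiating $f_y(a,b)=0$ then gives $y'<0$. Since $y<\lambda$, the same equation gives
$$a\ln\frac{c\bar y}{\bar cy}=\ln\frac{\bar y}{\bar c}+b\ln\frac1y\ge\ln\frac{\bar\lambda}{\bar c}>0 .$$
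Thus $a'$ is bounded away from zero, and the solution has a finite lifetime. It can be continued while $a>b$, so $a-b\to0$ at the end of that lifetime. Hence $y<y^*\to0$.

The log-likelihood ratio is zero at $\mu=0$. By (2), its derivative is
$$(\xi-a)\frac{a'}{a\bar a}+(\zeta-b)\ln\frac1y=f_y(\xi,\zeta)-f_y(a,b)=f_y(\xi,\zeta). \qquad ∎$$

### B. Conditioning on the common input

Look backwards from slot $0$. Put $\xi_k=\xi(-k)$ and $\zeta_k=r_j(-k)$, and define
$$A_L=\sum_{k=1}^L\xi_k,\qquad B_L=\sum_{k=1}^L\zeta_k,\qquad F_y(L)=\sum_{k=1}^Lf_y(\xi_k,\zeta_k).$$
The *environment* consists of the arrivals and the receptions of $U_j$. Given the environment, the strong users are independent. If $\sigma_i$ is the conditional probability that $U_i$ is a shadow in slot $0$, then $\pi_j=\mathbb E\prod_i(1-\sigma_i)$.

Let $G_{i,L}$ be the event that, in $[-L,-1]$, user $U_i$ receives every slot that $U_j$ receives, but fewer than $A_L$ slots in total. Write $g_L(c_i)$ for its conditional probability. Recursion (1) gives two facts.

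- **(S1)** If $\xi(0)=0$ and $U_i$ is a shadow, then $G_{i,L}$ occurs for some $L\ge1$, namely the one with $\tau_i(0)=-L-1$.
- **(S2)** If $Q_i(-L-1)=0$ and $G_{i,L}$ occurs, then $U_i$ is a shadow. For $w=0$, the event $G_{i,L}$ alone suffices.

We also have
$$g_L(c')\le e^{-F_y(L)}\qquad\text{if }y<c\le c'\text{ and }A_L\le cL. \tag{5}$$
Indeed, a reception pattern with $h<A_L$ successes has probability at most
$$c^h\bar c^{L-h}\le y^h\bar y^{L-h}(c/y)^{A_L}(\bar c/\bar y)^{L-A_L},$$
and the weights $y^h\bar y^{L-h}$ of all patterns containing $B_L$ prescribed slots sum to $y^{B_L}$.

### C. Lower bound

**Lemma 4.** *As $k\to\infty$, with probability at least $k^{-\alpha-o(1)}$, the environment satisfies $\sum_{L\ge1}g_L(c')\le1/k$ for every $c'\in[c,1)$.*

*Proof.* We construct a deterministic path for $(A_L,B_L)$, compute its cost, and make the environment follow it.

*The path.* By Lemma 3, we may regard $a,b,y^*$ along (2) as functions of $y\in(0,y_0]$. Put
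$$x_0=\frac1{u\ln(1/c)+\bar u\ln(1/\bar c)},\qquad \Gamma(y)=x_0\bar u\exp\int_0^y\frac{dz}{y^*(z)-z},\qquad x(y)=x_0+\int_0^y\frac{d\Gamma}{\bar b}.$$
The integrals converge. To see this, note that $f_y(a,b)=0$ implies $(a-b)\ln(1/y)\ge\bar\lambda\ln(\bar\lambda/\bar c)$. Therefore $1/(y^*-y)=O(\ln(1/y))$ near zero.

Let $x_1=x(y_0)$. Define a continuous velocity $v(x)$ to be $(u,u)$ for $x\le x_0$, $(a(y),b(y))$ at $x=x(y)$, and $(\lambda,w)$ for $x\ge x_1$. Put $(\hat A(x),\hat B(x))=\int_0^xv$ and
$$\ell_z(x)=\int_0^xf_z(v)=(\hat A-\hat B)\ln z+(x-\hat A)\ln\frac{\bar z}{\bar c}-\hat A\ln c .$$
At $x=x(y)$ we have $x-\hat B=\Gamma$. We also have $\hat A-\hat B=y\Gamma$, because both sides vanish at $y=0$ and have differential $y^*d\Gamma$.

It follows that $\partial_z\ell_z(x)=0$ at $(z,x)=(y,x(y))$. The derivative in $x$ there is $f_y(a,b)=0$. So $\ell_y(x(y))$ is constant, and letting $y\downarrow0$ gives
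$$\ell_y(x(y))=1\qquad(0<y\le y_0). \tag{6}$$

*Its cost.* Let $I(x)$ be the relative entropy of two independent bits with means $v(x)$, relative to means $(\lambda,w)$. Let $\mu(x)$ be the time at which (2) reaches $v(x)$. Lemma 3 gives
$$I(x)=\int_0^{\mu(x)}f_{y_\mu}(v(x))\,d\mu,$$
where for $x\le x_0$ we pass to the limit $\mu(x)=\alpha$. The integrand is nonnegative by the monotonicity of $f$. Exchanging the integrals and using (6),
$$\int_0^{x_1}I(x)\,dx=\int_0^\alpha\ell_{y_\mu}(x(y_\mu))\,d\mu=\alpha . \tag{7}$$

*A margin.* Fix $\delta\in(0,1/3)$. There are $0<y_-<y_0<y_+<c$ and $\gamma>0$ such that each $x\ge x_0$ has some $z\in[y_-,y_+]$ with
$$\ell_z(x)\ge1-\delta+\gamma(x-x_1)^+ . \tag{8}$$
For $x\le x(y_-)$, take $z=y_-$. Then $\ell_z(x)\ge\ell_z(x_0)=1+x_0\bar u\ln\bar z$, which suffices if $y_-$ is small. Between $x(y_-)$ and $x_1$, use (6). For $x\ge x_1$, take $z=y_+$ slightly above $y_0$, with $\gamma=f_{y_+}(\lambda,w)>0$.

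*Following the path.* Let $n$ be large. Under a new measure, let all the bits be independent, with $(\xi_L,\zeta_L)$ having means $v(L/n)$. For a small fixed $\varepsilon>0$, consider three events:

1. $A_L\le B_L$ for all $L\le x_0n$.
2. For all $L$, both $|A_L-n\hat A(L/n)|$ and $|B_L-n\hat B(L/n)|$ are at most $\varepsilon\max(L,n)$.
3. The log-likelihood ratio of the new measure to the original one is at most $(\alpha+\delta)n$.

The first $\lfloor x_0n\rfloor$ increments of $A_L-B_L$ are i.i.d. and symmetric. If their sum is nonpositive, the cyclic shift starting after a maximal partial sum has only nonpositive partial sums. Event 1 therefore has new probability at least $1/(2x_0n)$.

Event 2 fails with probability $e^{-\Omega(n)}$, by Hoeffding's inequality and a union bound. So does event 3, by (7) and the one-sided Bernstein inequality [12], since the $O(n)$ summands are independent, bounded above and of bounded variance. Changing back to the original measure, the intersection has probability at least $e^{-(\alpha+\delta)n}/(4x_0n)$.

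On the intersection, $g_L(c')=0$ for $L\le x_0n$. For larger $L$, if $\varepsilon$ is small enough, event 2 and (8) give $A_L\le cL$ and some $z\in[y_-,y_+]$ with
$$F_z(L)\ge(1-2\delta)n+\tfrac\gamma2(L-x_1n)^+ .$$
By (5), $\sum_Lg_L(c')=O(n)e^{-(1-2\delta)n}$. Take $n=\lceil\ln k/(1-3\delta)\rceil$ and let $\delta\downarrow0$. ∎

Apply Lemma 4 with $k=2m$, and require also that $\xi(0)=0$. By (S1), $\sum_i\sigma_i\le1/2$ on this event. Thus $\pi_j\ge(\bar\lambda/2)(2m)^{-\alpha-o(1)}$, which proves the lower bounds of Theorem 2.

### D. Upper bound

We first show that no other environment suppresses the events $G_{i,L}$ more cheaply. The proof combines a continuum of stopping times in a single likelihood ratio.

**Lemma 5.** *Fix $0<\mu_1<\alpha$. Let $n=\lceil K\ln m\rceil$ for a sufficiently large constant $K$, and put $g=\max_{L\le n}g_L(c)$. Then $X=\min(g^{-\mu_1},m^{\mu_1})$ satisfies $\mathbb EX=O(n^{\mu_1})$.*

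*Proof.* For $0\le\mu\le\mu_1$, let $L_\mu$ be the first $L$ with
$$A_L-B_L-y_\mu(L-B_L)\ge1 .$$
These stopping times are nonincreasing in $\mu$. For $\mu=0$, the left side is a random walk of positive drift, because $y_0<(\lambda-w)/\bar w$. Hence $\Pr(L_0>n)\le m^{-\mu_1}$ if $K$ is large.

Fix $\mu$ and write $L=L_\mu$, $y=y_\mu$, $L'=L-B_L$ and $h=A_L-B_L-1$. The walk rises by at most one per step, so $yL'\le h<yL'+1$. Also $0\le h<L'$. Counting the patterns with exactly $h$ additional receptions gives
$$g_L(c)\ge\binom{L'}hc^{B_L+h}\bar c^{L'-h}=e^{-F_y(L)}\,\frac{y\bar c}{\bar yc}\binom{L'}hy^h\bar y^{L'-h}.$$
The binomial probability on the right is at least $e^{-L'D(h/L'\|y)}/(L'+1)$, where $D$ is binary relative entropy [13, Ch. 11]. Since $D(p\|y)\le(p-y)^2/(y\bar y)$, there is $\gamma>0$, independent of $\mu\le\mu_1$, such that
$$g_{L_\mu}(c)\ge\frac{\gamma}{L_\mu+1}\,e^{-F_{y_\mu}(L_\mu)} . \tag{9}$$

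Now put
$$Z=\int_0^{\mu_1}F_{y_\mu}\big(\min(L_\mu,n)\big)\,d\mu .$$
The set $\{\mu\le\mu_1:L_\mu\ge k\}$ is an initial interval. Its length $\omega_k$ is determined by the first $k-1$ pairs of bits. Therefore
$$Z=\sum_{k=1}^n\Psi_{\omega_k}(\xi_k,\zeta_k),$$
and Lemma 3 gives $\mathbb Ee^Z=1$.

On the event $L_0\le n$, taking logarithms in (9) and integrating over $\mu$ gives $g^{-\mu_1}\le((n+1)/\gamma)^{\mu_1}e^Z$. The complementary event contributes at most $1$ to $\mathbb EX$. ∎

To use (S2), we also need the strong user to have been empty. This is where $\kappa$ enters. Let $S_L$ be a sum of $L$ independent Bernoulli($c$) variables, independent of the arrivals. The conditional probability that a stationary queue of capacity $c$ is empty at time $-1$ is
$$P=\Pr(S_L\ge A_L\text{ for all }L\mid\text{arrivals}).$$

**Lemma 6.** *If $0<\mu<\kappa$, then $\mathbb EP^{-\mu}<\infty$.*

*Proof.* We may assume $\mu\ge1$. The condition on $\mu$ says that $\lambda<c^\mu$. Starting with $\rho_0=\infty$, define $\rho_{x+1}$ by
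$$\lambda(c+\bar c/\rho_x)^{-\mu}+\bar\lambda(c\rho_{x+1}+\bar c)^{-\mu}=1. \tag{10}$$
If $\rho_x>1$, the first term lies in $(\lambda,1)$, so $\rho_{x+1}\in(1,\infty)$ is well defined.

For finite $\rho>1$, Minkowski's inequality gives
$$(\lambda\rho^\mu+\bar\lambda)^{1/\mu}\le1+\lambda^{1/\mu}(\rho-1)<c\rho+\bar c .$$
So the left side of (10) is below $1$ when both arguments equal $\rho$. Hence $\rho_x$ decreases to $1$. The convergence is geometric, because the map $\rho_x\mapsto\rho_{x+1}$ has derivative $\lambda\bar c/(\bar\lambda c)<1$ at $1$.

Put $\varphi(x)=\prod_{z>x}\rho_z^{-1}$. Then $\varphi(-1)=0$, and $0<\varphi(x)\le1$ for $x\ge0$. Let $P_n(x)$ be the conditional probability that $x+S_L\ge A_L$ for $0\le L\le n$, and write $\|Y\|=(\mathbb EY^{-\mu})^{-1/\mu}$.

We claim that $\|P_n(x)\|\ge\varphi(x)$. This is clear for $n=0$ and for $x=-1$. The reverse Minkowski inequality [14] states that $\|Y+Y'\|\ge\|Y\|+\|Y'\|$ for nonnegative variables. Conditioning on $\xi_1$ and using the induction hypothesis, we get
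$$\mathbb EP_n(x)^{-\mu}\le\lambda\big(c\varphi(x)+\bar c\varphi(x-1)\big)^{-\mu}+\bar\lambda\big(c\varphi(x+1)+\bar c\varphi(x)\big)^{-\mu}.$$
By (10), the right side equals $\varphi(x)^{-\mu}$. This proves the claim, and monotone convergence at $x=0$ proves the lemma. ∎

*Completion of the proof of Theorem 2.* Fix $0<\mu_1<\min(\alpha,\kappa)$ and a small $\varepsilon>0$. Take $n,g,X$ from Lemma 5. Let $P^{(L)}$ be the analogue of $P$ at time $-L-1$, and put $P_*=\min_{1\le L\le n}P^{(L)}$.

Choose a fixed $\delta>0$ so small that $(1-\delta/\bar c)^n\ge m^{-\varepsilon}$ for large $m$. If $c_i\in[c,c+\delta]$ and $L\le n$, comparing individual patterns gives $g_L(c_i)\ge m^{-\varepsilon}g_L(c)$. Raising a capacity can only raise the probability of an empty queue, and the two events in (S2) are conditionally independent. Thus $\sigma_i\ge m^{-\varepsilon}gP_*$.

For large $m$ there are at least $m^{1-\varepsilon}$ such users. Using $e^{-x}\le C\min(1,x^{-\mu_1})$ and $P_*\le1$,
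$$\pi_j\le\mathbb E\exp(-m^{1-2\varepsilon}gP_*)\le Cm^{-(1-2\varepsilon)\mu_1}\sum_{L=1}^n\mathbb E\big[X\,(P^{(L)})^{-\mu_1}\big].$$

Fix the receptions of $U_j$. Then $X$ is nonincreasing in the arrivals, while $(P^{(L)})^{-\mu_1}$ is nondecreasing in them and does not depend on those receptions. By Harris's inequality [12], oppositely monotone functions of independent variables are nonpositively correlated. Each summand is therefore at most $\mathbb EX\cdot\mathbb EP^{-\mu_1}$.

Lemmas 5 and 6 now give $\pi_j\le m^{-(1-2\varepsilon)\mu_1+o(1)}$. Let $\varepsilon\downarrow0$ and $\mu_1\uparrow\min(\alpha,\kappa)$.

If $w=0$, (S2) lets us replace $P_*$ by $1$. Lemma 6 is then not needed, and any $\mu_1<\alpha$ is allowed. ∎

## V. Analysis of a Relaxed Guarantee

A designer may be willing to waste a few slots. Call a scheme *$\eta$-innovative* if, almost surely, the wasted slots of each user have upper density at most $\eta$. Define $R^*(\eta)$ as in Definition 3, using these schemes.

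**Theorem 3.** *Suppose there is one weak user $U_j$ of capacity $w$, all $m$ strong users have capacity $c$, and $\alpha=\alpha(w)\le\kappa$. As $\eta\to0$, uniformly in $m\ge1/\eta$,*
$$R^*(\eta)=\eta^{\alpha/(1+\alpha)+o(1)}.$$
*This order is attained with every strong user delivering at rate $\lambda$.*

*Proof.* *Converse.* Select $k=\lfloor\eta^{-1/(1+\alpha)}\rfloor\le m$ strong users. For each of them, let $\tilde Q_i$ solve (1) from an empty start. The difference $Q_i-\tilde Q_i$ is nonnegative. It increases only in wasted slots, and then by at most one.

End a *cycle* of $U_i$ at each slot with $\tilde Q_i(t-1)=0$, $\xi(t)=0$ and $r_i(t)=1$. Cycle lengths are i.i.d. They have exponential tails, because a cycle ends as soon as its receptions outnumber its arrivals.

Call a cycle *clean* if it starts with $Q_i=0$ and contains no slot wasted for $U_i$. In a clean cycle, $Q_i=\tilde Q_i$. Every other cycle either contains a wasted slot or reduces $Q_i-\tilde Q_i$. So the number of unclean cycles is at most twice the number of wasted slots.

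For a large constant $C$, cycles longer than $C\ln(1/\eta)$ occupy at most a fraction $\eta$ of the time. Hence the unclean cycles of $U_i$ occupy a fraction $O(\eta\ln(1/\eta))$.

Define shadows and $\tau(t)$ from the $k$ queues $\tilde Q_i$. If $U_i$ is a shadow in a slot of one of its clean cycles, that slot is blocked, exactly as in Theorem 1(a). Lemma 2 and Theorem 2 give
$$R^*(\eta)\le k^{-\alpha+o(1)}+O\big(k\eta\ln(1/\eta)\big)=\eta^{\alpha/(1+\alpha)+o(1)}.$$

*Achievability.* Fix $\alpha'>\alpha$. Put $k=\lceil(2/\eta)^{1/(1+\alpha')}\rceil$ and $T=\lceil K\ln k\rceil$ with $K$ large. At each final slot $t$, looking backwards from $t$, the sender tests whether
$$\xi(t)=0\qquad\text{and}\qquad\sum_{L<T}g_L(c)\le1/k.$$
By Lemma 4, the test succeeds with probability at least $k^{-\alpha'}$ when $\eta$ is small. Using an independent coin, the sender *selects* some of the successful frames, so that each frame is selected with probability exactly $k^{-\alpha'}$.

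In the final slot of a selected frame, if $U_j$ is busy, send a vector of $V_j+\langle N_j\rangle$ outside $V_j$ and outside the spaces of all separated users. It exists by the proof of Lemma 1, which uses only the ordinary slots. In all other slots, use step 2 of Algorithm 1. No slot is wasted for $U_j$, and its rate is at least $wk^{-\alpha'}/T$.

A slot can be wasted for a strong user $U_i$ only at the end of a selected frame, and only if $U_i$ is busy but not separated. There are two cases.

- Its queue was empty at some time in $[t-T,t-1]$. Since (1) holds in ordinary slots, $G_{i,L}$ then occurs for some $L<T$. Together with selection, this has probability at most $k^{-1-\alpha'}$.
- Its queue stayed positive. Then, for some $L\ge T$, the arrivals in $[t-L,t-1]$ outnumber its receptions in the ordinary slots of that interval. At most $2L/T$ of these slots are final. By Hoeffding's inequality, the probability is $e^{-\Omega(T)}\le k^{-1-\alpha'}$.

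The ergodic theorem bounds the density of wasted slots by $2k^{-1-\alpha'}\le\eta$.

The second estimate also shows that $Q_i$ stays positive over $n\ge T$ given consecutive slots with probability $e^{-\Omega(n)}$. By the Borel–Cantelli lemma, $d_i(t)/t\to\lambda$. Letting $\alpha'\downarrow\alpha$ completes the proof. ∎

## VI. Comparison with Earlier Estimates

### A. Leadership probability

For $m$ strong users of capacity $c$, the virtual-user approximation of [1] gives
$$\bar\beta\approx\frac{\bar\lambda}{1+m\lambda\bar c/(c-\lambda)},$$
which is always of order $1/m$. The true exponent (3) tends to $0$ as $\lambda\downarrow0$. It tends to infinity as $\lambda\uparrow c$, because $\vartheta(a)\sim2(c-a)/(c\bar c)$. The approximation can therefore be wrong by a power of $m$ in either direction.

### B. Delivery rate

In the same networks, the formula of [1, Theorem 2] for the best weak user tends to $w^2\bar\lambda/(\lambda\bar w)>0$ as $m\to\infty$. By Corollary 1, neither the code analyzed there nor any other linear scheme with the innovation guarantee has a positive limit. For such networks, the suspicion in the conclusion of [1] is correct.

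The condition $\alpha(w)\le\kappa$ is easy to check. For $w>0$, the quantity $\ln(a\bar b/(\bar ab))$ falls to zero along (2) at the increasing speed $\ln(c\bar y/(\bar cy^2))$. Hence
$$\alpha(w)\le\frac{\ln\big(\lambda\bar w/(\bar\lambda w)\big)}{\ln\big(c\bar y_0/(\bar cy_0^2)\big)},\qquad y_0=y(\lambda,w). \tag{11}$$
This bound decreases in $w$. Table I evaluates it for the settings of [1] that have strong users, taking $c$ and $w$ to be the smallest strong and weak capacities. With these values of $\lambda$ and $c$, the condition holds for every capacity below $\lambda$ in those settings.

**Table I.** The condition $\alpha(w)\le\kappa$ at the parameters of [1].

| Setting | $\lambda$ | $c$ | $w$ | Bound (11), rounded up | $\kappa$ |
|---|---|---|---|---|---|
| B | 0.85 | 0.90 | 0.3 | 1.05 | 1.54 |
| C, D | 0.60 | 0.70 | 0.2 | 0.51 | 1.43 |
| E | 0.80 | 0.85 | 0.5 | 0.31 | 1.37 |

Bound (11) also shows that $\alpha(w)\to0$ as $w\uparrow\lambda$. A user that almost keeps up with the stream therefore loses rate only slowly as the audience grows.

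## VII. Conclusions

Under the innovation guarantee, the best rate that a linear code can give a weak user is governed by the probability that it has no shadow. Under Assumption 1 this rate vanishes polynomially, and its exponent is exactly $\alpha(w)$ when $\alpha(w)\le\kappa$. A linear code that keeps the weak rates bounded away from zero in such networks must give up the guarantee. For one weak user and identical strong users, under the same condition on $\alpha(w)$, Theorem 3 shows how often it must do so.

When $\alpha(w)>\kappa$, Theorem 1 still determines the optimal rate within a logarithmic factor, but we have only placed its exponent between $\kappa$ and $\alpha(w)$. The exact exponent of the particular code of [3] also remains open.
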